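\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathrm{F}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\begin{center}
\rule{\linewidth}{2pt}

\vspace{0.4cm}
{\Large\bfseries Sharp Entrywise Cluster-Awareness of Laplacian Optimal Transport}

\vspace{0.2cm}
\rule{\linewidth}{0.7pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Laplacian Optimal Transport (LapOT) is designed to match the points of a cluster in the same way. Samberg, Hur, Khoo, and Sharon proved that its solution is within $O(\lambda_x^{-1/2})$ of its block average in Frobenius norm, where $\lambda_x$ is the regularization strength, provided that the clusters are connected components and the marginals are block-constant. We prove a bound in every entrywise $\ell_p$ norm, $1\le p\le\infty$, that needs neither assumption. In their setting it has the exact rate $\lambda_x^{-1}$ and controls each entry of an $n\times m$ coupling at the price of a factor $\log(nm)$, which is optimal when $m$ is at most polynomial in $n$. On connected graphs, the edges between clusters enter only through their irregularity, so the cuts need not be small. We also characterize the partitions that LapOT respects exactly, bound the distance to the cluster-level transport plan, and derive an exact recovery condition for Refined Simultaneous Clustering (RSC).
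\end{abstract}

\section{Introduction}
Optimal transport is a standard tool for matching two point clouds. When the clouds consist of clusters, one wants a coupling that treats the points of each cluster alike. Samberg, Hur, Khoo, and Sharon \cite{shks} obtain such couplings by adding graph Laplacian penalties to entropic optimal transport, a method they call LapOT. Their main result assumes that
\begin{itemize}
\item[(i)] the clusters are the connected components of the similarity graphs, and
\item[(ii)] the marginals are constant on each cluster.
\end{itemize}
Let $\pi^\star\in\R^{n\times m}$ be the optimal coupling, $C$ the cost, and $P_X$ the matrix that averages rows within clusters. Let $\mu_X$ be the spectral gap of the graph on the rows and $\lambda_x$ the weight of its penalty. Theorem 1 of \cite{shks} states that
\begin{equation}\label{eq:old}
\|\pi^\star-P_X\pi^\star\|_\F^2\le\frac{\|C-P_XC\|_\infty}{\lambda_x\mu_X},
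\end{equation}
and likewise for the columns.

This guarantee has two limitations. First, it holds only on average: its left-hand side equals $\sum_{i,j}\pi^\star_{ij}(\pi^\star-P_X\pi^\star)_{ij}$, the mean deviation under $\pi^\star$. Second, as its authors point out, their experiments use connected graphs and degree-based marginals, which (i) and (ii) do not cover. For that case, Proposition 2 of \cite{shks} gives an a posteriori Frobenius bound involving the optimal value of the problem.

We address both limitations with one theorem. Under (i) and (ii), it replaces the mean in \eqref{eq:old} by the maximum:
\begin{equation}\label{eq:new}
\|\pi^\star-P_X\pi^\star\|_\infty\le\log(nm)\,\frac{\|C-P_XC\|_\infty}{\lambda_x\mu_X}.
\end{equation}
To compare the two, recall that the average entry of a coupling is $1/(nm)$, and let $\|C-P_XC\|_\infty=1$. To certify that every deviation is at most $\epsilon/(nm)$, the bound \eqref{eq:old} needs $\lambda_x\mu_X\ge(nm/\epsilon)^2$, whereas \eqref{eq:new} needs $\lambda_x\mu_X\ge nm\log(nm)/\epsilon$. We show that neither the rate nor the logarithm can be improved in general. Without (i) and (ii), the theorem has two further terms, which measure the irregularity of the edges between clusters and the variation of the marginal within clusters. Neither term can be dropped.

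Section \ref{sec:lapot} reviews earlier work and introduces the quantities in our bounds. Section \ref{sec:theory} proves the main theorem, its sharpness, and a comparison with the cluster-level transport plan. Section \ref{sec:rsc} treats RSC, and Section \ref{sec:app} applies the theorem to connected graphs with degree-based marginals.

\paragraph{Notation.}
For a matrix or vector $M$, $\|M\|_p$ is the $\ell_p$ norm of its entries, so that $\|M\|_2=\|M\|_\F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The induced norm of a linear map is $\|\cdot\|_{p\to p}$, and $p^*\triangleq\max\{p,p/(p-1)\}\in[2,\infty]$. The $i$-th row of $M$, viewed as a column vector, is $M_i$. Logarithms are natural, and logarithms and quotients of arrays are entrywise. We write $1_n$ for the all-ones vector, $e_j$ for a coordinate vector, $L^+$ for a pseudoinverse, and $Q\triangleq I-1_m1_m^\top/m$. For probability vectors $a\in\R^n$ and $b\in\R^m$, $\Pi_{a,b}$ is the set of their couplings. The entropy of a non-negative array is $H(M)\triangleq-\langle M,\log M-1\rangle$. Throughout, $n,m\ge2$.

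\section{Laplacian Optimal Transport}\label{sec:lapot}

\subsection{Preliminaries: Structured Couplings, Partitions, and Laplacians}

\paragraph{Cluster Structure in Optimal Transport.}
Laplacian penalties in optimal transport go back to \cite{ferradans,courty}. To our knowledge, \cite{shks} contains the only earlier guarantees on the cluster structure of LapOT. Exact block recovery is known, under separation conditions, for two non-smooth penalties: the sum of norms \cite{rahbar} and the nuclear norm \cite{maunu}. The quadratic penalty does not usually produce exact blocks (see Remark \ref{rem:rate}), so the question here is the size of the deviation.

\paragraph{Equitable Partitions.}
Let $K$ be a symmetric non-negative weight matrix. A partition $\{A_\alpha\}$ of its vertices is \emph{externally equitable} if, for all $\alpha\ne\alpha'$, the sum $\sum_{k\in A_{\alpha'}}K_{ik}$ is the same for every $i\in A_\alpha$. Equivalently, the Laplacian maps block-constant vectors to block-constant vectors. The partition into connected components is the case where all these sums vanish. Such partitions are classical in spectral graph theory and cluster synchronization \cite{cardoso,schaub}, and related ones are used to reduce linear programs \cite{grohe}.

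\paragraph{Uniform Estimates for Graph Laplacians.}
On a bounded-degree expander, $\|L^+\|_{\infty\to\infty}$ has order $\log n$ \cite{kelner}; see also \cite{lawler}. This is the linear prototype of \eqref{eq:new} and of our lower bound. Interpolating between $\ell_2$ decay and $\ell_\infty$ boundedness is standard for Markov semigroups \cite{saloff}. It rests on the Riesz--Thorin theorem: for a fixed matrix $R$, $\log\|R\|_{p\to p}$ is a convex function of $1/p\in[0,1]$. We also borrow the maximum principle and the doubling of variables, or coupling of random walks, which were applied to scalar equations on graphs in \cite{murray} and \cite{calder}, respectively. The additional difficulty in LapOT is that the $m$ columns solve nonlinear equations tied together by unknown Lagrange multipliers.

\subsection{The Problem and Its Parameters}
Let $K_X\in\R^{n\times n}$ and $K_Y\in\R^{m\times m}$ be symmetric and non-negative, with Laplacians $L_X=\mathrm{diag}(K_X1_n)-K_X$ and $L_Y=\mathrm{diag}(K_Y1_m)-K_Y$. For $\lambda_x,\lambda_y,\lambda>0$, the LapOT solution $\pi^\star$ is the unique minimizer over $\Pi_{a,b}$ of
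\[
F(\pi)\triangleq\langle\pi,C\rangle+\lambda_x\langle\pi,L_X\pi\rangle+\lambda_y\langle\pi,\pi L_Y\rangle-\lambda H(\pi).
\]
We write $\mathsf{OT}_\lambda(a,b,C)$ for the problem with $\lambda_x=\lambda_y=0$. If $a$ and $b$ are positive, so is $\pi^\star$, because $ab^\top$ is feasible and $t\log t$ has slope $-\infty$ at zero. Then $\pi=\pi^\star$ satisfies
\begin{equation}\label{eq:kkt}
C+2\lambda_xL_X\pi+2\lambda_y\pi L_Y+\lambda\log\pi=f1_m^\top+1_ng^\top
\end{equation}
for some $f\in\R^n$ and $g\in\R^m$. Conversely, by convexity, any positive $\pi\in\Pi_{a,b}$ is the solution for the cost
\begin{equation}\label{eq:inverse}
C^\pi\triangleq-2\lambda_xL_X\pi-2\lambda_y\pi L_Y-\lambda\log\pi.
\end{equation}

Fix a partition $\{A_\alpha\}_{\alpha=1}^r$ of $[n]$, with $r<n$, into \emph{clusters}, each of which induces a connected subgraph. Let $P_X$ be the orthogonal projection that averages within clusters, and let $n_0\triangleq\min_\alpha|A_\alpha|$. We use the following quantities.
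\begin{itemize}
\item $d_X\triangleq\max_i(L_X)_{ii}$ is the maximum degree.
\item $\mu_X$ is the smallest nonzero Laplacian eigenvalue after the edges between clusters are deleted.
\item $\gamma_X$ is the minimum of $|A_\alpha|(K_X)_{ii'}$ over all $\alpha$ and all distinct $i,i'\in A_\alpha$. It is positive for RBF kernels, and $\gamma_X\le\mu_X\le2d_X$.
\item The \emph{irregularity} $\rho_X$ is the minimum of $\max_i\sum_k|(K_X)_{ik}-K'_{ik}|$ over the symmetric non-negative $K'$ that agree with $K_X$ inside the clusters and make the partition externally equitable. Deleting all edges between clusters shows that $\rho_X\le d_X$.
\item $\eta_X\triangleq\|(P_Xa)/a-1_n\|_\infty$, with $\eta_X=\infty$ if $a$ has a zero entry.
\end{itemize}
For a partition $\{B_\beta\}_{\beta=1}^s$ of $[m]$, we define $P_Y,m_0,d_Y$, and so on in the same way.

\section{Theory}\label{sec:theory}
The rows of $\pi^\star$ can differ within a cluster because of the cost, the edges leaving the cluster, or the marginal. Theorem \ref{thm:main} bounds the three effects separately. It assumes nothing about $b$ or $K_Y$, and its constants do not depend on $\lambda$. Transposition gives the corresponding statement for columns.

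\begin{theorem}\label{thm:main}
For $p\in[1,\infty]$, define
\[
\tau_p\triangleq\min\left\{\frac{\log(nm)}{\mu_X},\ \frac{16^{-1/p^*}p^*}{\mu_X},\ \frac{2}{\gamma_X}\right\},\qquad
\sigma_p\triangleq\min\left\{\|a-P_Xa\|_p,\ \Big(1+\frac{\lambda_yd_Y}{4\lambda_xd_X}\Big)\eta_X\|\pi^\star\|_p\right\}.
\]
Then
\begin{equation}\label{eq:main}
\|\pi^\star-P_X\pi^\star\|_p\le\tau_p\left(\frac{\|C-P_XC\|_p}{\lambda_x}+4\rho_X\|\pi^\star\|_p+16d_X\sigma_p\right).
\end{equation}
In particular, if the partition is externally equitable and $a=P_Xa$, as is the case under (i) and (ii), then
\begin{equation}\label{eq:special}
\|\pi^\star-P_X\pi^\star\|_\infty\le\log(nm)\frac{\|C-P_XC\|_\infty}{\lambda_x\mu_X}
\quad\text{and}\quad
\|\pi^\star-P_X\pi^\star\|_\F\le\frac{\|C-P_XC\|_\F}{2\lambda_x\mu_X}.
\end{equation}
\end{theorem}

\begin{proof}
We drop the subscript $X$. We may assume that $a$ and $b$ are positive. Indeed, replace them by $(1-t)a+t1_n/n$ and $(1-t)b+t1_m/m$. For each $\pi\in\Pi_{a,b}$, the matrix $(1-t)\pi+t1_n1_m^\top/(nm)$ couples the new marginals. Continuity of $F$ and uniqueness therefore show that the new solutions tend to $\pi^\star$ as $t\downarrow0$, and \eqref{eq:main} passes to the limit.

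Steps 1--3 prove the following claim, and Step 4 reduces the theorem to it.

\medskip\noindent
\textbf{Claim.} \emph{Suppose that the partition is externally equitable, and that $\pi$ is a positive matrix with block-constant row sums satisfying \eqref{eq:kkt}. Then there is a linear map $R$ on $\R^{n\times m}$, which may depend on $\pi$ and $p$, such that $R(PM)=0$ for all $M$, $\pi-P\pi=-R(C)$, and $\|R\|_{p\to p}\le\tau_p/\lambda_x$.}

\medskip\noindent
\emph{Step 1: a linear system on pairs of rows.}
Let $\cV$ consist of the families $Z=(Z_{ii'})$ of vectors in $\R^m$, indexed by ordered pairs from a common cluster, such that $Z_{i'i}=-Z_{ii'}$ and $1_m^\top Z_{ii'}=0$. Give $\cV$ the inner product
\[
\langle Z,Z'\rangle_\cV\triangleq\sum_{\alpha}\frac1{|A_\alpha|}\sum_{i,i'\in A_\alpha}Z_{ii'}^\top Z'_{ii'}.
\]
Define $\cD\colon\R^{n\times m}\to\cV$ by $(\cD M)_{ii'}=Q(M_i-M_{i'})$. By antisymmetry, for $i\in A_\alpha$,
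\begin{equation}\label{eq:adjoint}
\tfrac12(\cD^*Z)_i=\frac1{|A_\alpha|}\sum_{i'\in A_\alpha}Z_{ii'},
\qquad\text{so that}\qquad
\tfrac12\cD^*\cD M=(I-P)MQ.
\end{equation}
Thus $\cD$ has operator norm at most $\sqrt2$. Since the row sums of $\pi$ are block-constant, $(\cD\pi)_{ii'}=\pi_i-\pi_{i'}$ and $\frac12\cD^*\cD\pi=\pi-P\pi$.

For $\alpha'\ne\alpha$, let $q_{\alpha\alpha'}$ be the common value of $\sum_{k\in A_{\alpha'}}K_{ik}$ over $i\in A_\alpha$. For $i,i'\in A_\alpha$, set
\begin{align*}
(\cL_{\rm in}Z)_{ii'}&=\sum_{k\in A_\alpha}\big[K_{ik}(Z_{ii'}-Z_{ki'})+K_{i'k}(Z_{ii'}-Z_{ik})\big],\\
(\cL_{\rm out}Z)_{ii'}&=\sum_{\alpha'\ne\alpha:\ q_{\alpha\alpha'}>0}\ \sum_{k,k'\in A_{\alpha'}}\frac{K_{ik}K_{i'k'}}{q_{\alpha\alpha'}}(Z_{ii'}-Z_{kk'}),
\end{align*}
and $\cL=\cL_{\rm in}+\cL_{\rm out}$. This describes two random walks that move independently inside a cluster and change clusters together. Both operators preserve $\cV$. Substituting $Z=\cD M$ and using $Z_{ii'}-Z_{kk'}=Q(M_i-M_k)-Q(M_{i'}-M_{k'})$ gives $\cL\cD M=\cD(LM)$.

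Let $W_{ii'}$ be the diagonal matrix with entries $\int_0^1(t\pi_{ij}+(1-t)\pi_{i'j})^{-1}dt>0$, $j\in[m]$. Then $W_{ii'}=W_{i'i}$ and $\log\pi_i-\log\pi_{i'}=W_{ii'}(\pi_i-\pi_{i'})$. Define operators on $\cV$ by
\[
(\cB Z)_{ii'}=Q(2\lambda_yL_Y+\lambda W_{ii'})Z_{ii'},\qquad \cM=2\lambda_x\cL+\cB.
\]
The map $\cD$ annihilates the right-hand side of \eqref{eq:kkt}. Applying it, we obtain
\begin{equation}\label{eq:linear}
\cM\cD\pi=-\cD C.
\end{equation}

\noindent
\emph{Step 2: decay in one norm and contraction in another.}
The operator $\cB$ is self-adjoint and positive semidefinite on $\cV$, since $QZ_{ii'}=Z_{ii'}$. So is $\cL_{\rm out}$, because $|A_\alpha|q_{\alpha\alpha'}=|A_{\alpha'}|q_{\alpha'\alpha}$ makes the weight $K_{ik}K_{i'k'}/(|A_\alpha|q_{\alpha\alpha'})$ symmetric in the pairs $(i,i')$ and $(k,k')$. On $A_\alpha\times A_\alpha$, the operator $\cL_{\rm in}$ acts in each coordinate as $L_\alpha\otimes I+I\otimes L_\alpha$, where $L_\alpha$ is the Laplacian of the induced subgraph. The kernel of this matrix consists of the constants, and its other eigenvalues are at least $\mu$. Antisymmetric families are orthogonal to constants. Hence $\cM$ is self-adjoint on $\cV$ and
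\begin{equation}\label{eq:gap}
\cM\succeq2\lambda_x\mu I.
\end{equation}

Next, consider the norm on $\cV$ given by
\[
[Z]\triangleq\max_{(i,i')}\ \max_{j,j'}\ \big(Z_{ii'}(j)-Z_{ii'}(j')\big).
\]
Each $Z_{ii'}$ sums to zero, so $[Z]$ bounds the absolute value of every entry of $Z$. Choose $(i,i',j,j')$ attaining $[Z]$, and let $\phi(U)=U_{ii'}(j)-U_{ii'}(j')$ for $U\in\cV$. The vector $(\cL Z)_{ii'}$ is a non-negative combination of differences $Z_{ii'}-Z_{kk'}$, so maximality gives $\phi(\cL Z)\ge0$. Moreover, $Z_{ii'}$ has a non-negative maximum at $j$ and a non-positive minimum at $j'$. Therefore both $L_YZ_{ii'}$ and $W_{ii'}Z_{ii'}$ are non-negative at $j$ and non-positive at $j'$. As $Q$ does not change differences of coordinates, $\phi(\cB Z)\ge0$. It follows that, for $h>0$,
\[
[Z+h\cM Z]\ge\phi(Z+h\cM Z)\ge[Z].
\]
Thus $(I+h\cM)^{-1}$ does not increase $[\,\cdot\,]$. Since $e^{-t\cM}=\lim_{k\to\infty}(I+t\cM/k)^{-k}$,
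\begin{equation}\label{eq:contract}
[e^{-t\cM}Z]\le[Z]\qquad\text{for all }t\ge0.
\end{equation}

\noindent
\emph{Step 3: interpolation.}
Let $R_t=\frac12\cD^*e^{-t\cM}\cD$ and $R=\int_0^\infty R_t\,dt=\frac12\cD^*\cM^{-1}\cD$. Then $R(PM)=0$, and \eqref{eq:linear} gives $\pi-P\pi=-R(C)$. By \eqref{eq:gap},
\[
\|R_t\|_{2\to2}\le e^{-2\lambda_x\mu t}.
\]
By \eqref{eq:adjoint} and \eqref{eq:contract}, $\|R_tM\|_\infty\le[\cD M]\le4\|M\|_\infty$. Together with $\|M\|_\infty\le\|M\|_2\le\sqrt{nm}\|M\|_\infty$, these estimates give
\[
\|R_t\|_{\infty\to\infty}\le\min\{4,\sqrt{nm}\,e^{-2\lambda_x\mu t}\}.
\]
The map $R_t$ is self-adjoint, so the last bound also holds for $p=1$, and hence for every $p$ by Riesz--Thorin. The integral $\int_0^\infty\min\{4,\sqrt{nm}\,e^{-t}\}dt$ equals $4+2\log(nm/16)$ if $nm\ge16$, and $\sqrt{nm}$ if $4\le nm\le16$. In both cases it is at most $2\log(nm)$. Hence $\|R\|_{p\to p}\le\log(nm)/(\lambda_x\mu)$.

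For $1<p<\infty$, self-adjointness and interpolation between $2$ and $\infty$ give
\[
\|R\|_{p\to p}\le\int_0^\infty4^{1-2/p^*}e^{-4\lambda_x\mu t/p^*}dt=\frac{16^{-1/p^*}p^*}{\lambda_x\mu}.
\]

Finally, suppose that $\gamma>0$, and subtract $\gamma/|A_\alpha|$ from each off-diagonal weight inside $A_\alpha$. The weights remain non-negative, and the Laplacian becomes $L-\gamma(I-P)$. Let $\cM_0$ be the operator built from these weights and the same $\cB$. It is self-adjoint, positive semidefinite, and satisfies \eqref{eq:contract}, since these properties did not use connectedness. As $\cD((I-P)\pi)=\cD\pi$, equation \eqref{eq:linear} holds with $\cM_0+2\lambda_x\gamma I$ in place of $\cM$. With this choice, $\|R_t\|_{p\to p}\le4e^{-2\lambda_x\gamma t}$ for $p=\infty$, and hence for all $p$. Thus $\|R\|_{p\to p}\le2/(\lambda_x\gamma)$, which completes the proof of the claim.

\medskip\noindent
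\emph{Step 4: general graphs and marginals.}
Write $\pi=\pi^\star$. Let $K'$ attain $\rho$, and let $L'$ be its Laplacian. The $p\to p$ norm of a symmetric matrix is at most its largest absolute row sum, so
\[
\|L-L'\|_{p\to p}\le2\rho,\qquad\|L'\|_{p\to p}\le2(d+\rho)\le4d,\qquad\|L_Y\|_{p\to p}\le2d_Y.
\]
We construct a positive matrix $\tilde\pi$ with row sums $Pa$ in two ways, one for each expression in $\sigma_p$.

For the first, let $\Psi(x)=\lambda_yx^\top L_Yx-\lambda H(x)$. Let $\tilde\pi_i$ minimize $\Psi(x)-\langle\nabla\Psi(\pi_i),x\rangle$ over $x\ge0$ with $1_m^\top x=(Pa)_i$. The minimizer is positive, and
\begin{equation}\label{eq:shift}
2\lambda_yL_Y(\tilde\pi_i-\pi_i)+\lambda(\log\tilde\pi_i-\log\pi_i)\ \text{ is a multiple of }1_m.
\end{equation}
If $\tilde\pi_i-\pi_i$ had entries of both signs, the vector in \eqref{eq:shift} would be positive at its maximum and negative at its minimum, which is impossible. Hence $\|\tilde\pi_i-\pi_i\|_1=|(Pa)_i-a_i|$, and so $\|\tilde\pi-\pi\|_p\le\|a-Pa\|_p$. By \eqref{eq:shift}, $\tilde\pi$ satisfies \eqref{eq:kkt} with the Laplacian $L'$, a new $f$, and the cost
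\[
\tilde C=C+2\lambda_x(L-L')\pi+2\lambda_xL'(\pi-\tilde\pi).
\]
The weights $K'$ have the same $\mu$ and $\gamma$ as $K$. The claim therefore gives
\[
\|\tilde\pi-P\tilde\pi\|_p=\|R(\tilde C-PC)\|_p\le\tau_p\left(\frac{\|C-PC\|_p}{\lambda_x}+4\rho\|\pi\|_p+8d\|\pi-\tilde\pi\|_p\right).
\]
Since $\tau_p\ge1/(2\mu)\ge1/(4d)$, we also have $\|(I-P)(\pi-\tilde\pi)\|_p\le2\|\pi-\tilde\pi\|_p\le8\tau_pd\|\pi-\tilde\pi\|_p$. Adding the two estimates proves \eqref{eq:main} with the first expression in $\sigma_p$.

For the second, take $\tilde\pi=\mathrm{diag}((Pa)/a)\pi$. Then $\|\tilde\pi-\pi\|_p\le\eta\|\pi\|_p$, and $\log\tilde\pi_i-\log\pi_i$ is a multiple of $1_m$. The same argument applies after adding $2\lambda_y(\pi-\tilde\pi)L_Y$ to $\tilde C$. This changes the total coefficient of $\tau_p\|\pi-\tilde\pi\|_p$ from $16d$ to $16d+4\lambda_yd_Y/\lambda_x$, as required.
\end{proof}

The norm of $\pi^\star$ can be eliminated from \eqref{eq:main}. We always have $\|\pi^\star\|_p\le\|b\|_p$. For a finer bound, note that the $j$-th column of $P_X\pi^\star$ has sum $b_j$ and entries at most $b_j/n_0$, so $\|P_X\pi^\star\|_p\le n_0^{1/p-1}\|b\|_p$. If $\theta\triangleq\tau_p\big(4\rho_X+(16d_X+4\lambda_yd_Y/\lambda_x)\eta_X\big)<1$, the triangle inequality then gives the a priori estimate
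\[
\|\pi^\star-P_X\pi^\star\|_p\le\frac1{1-\theta}\left(\frac{\tau_p\|C-P_XC\|_p}{\lambda_x}+\theta\,n_0^{1/p-1}\|b\|_p\right).
\]

Corollary 1 of \cite{shks} says that, under (i) and (ii), a row block-constant cost yields a row block-constant solution. We can now say exactly when this happens. The answer also shows that the last two terms of \eqref{eq:main} are both needed.

\begin{corollary}\label{cor:iff}
Let $a$ and $b$ be positive. Then $\pi^\star=P_X\pi^\star$ for every cost with $C=P_XC$ if and only if $a=P_Xa$ and the partition is externally equitable.
\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{eq:special}. For necessity, taking row sums gives $a=P_Xa$. Let $\pi=P_X\pi$ be a positive coupling, and take $C=P_XC^\pi$. Then $\nabla F(\pi)=2\lambda_x(I-P_X)L_X\pi$ is orthogonal to all row block-constant matrices. Thus $\pi$ minimizes $F$ among row block-constant couplings, and the hypothesis forces $\pi=\pi^\star$. Now \eqref{eq:kkt} yields $(I-P_X)L_X\pi Q=0$. Apply this to $ab^\top$ and to $ab^\top+tu(e_1-e_2)^\top$, where $u=P_Xu$, $1_n^\top u=0$, and $t>0$ is small. Subtracting gives $(I-P_X)L_Xu=0$. As $L_X1_n=0$, the Laplacian preserves the space of block-constant vectors.
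\end{proof}

We turn to sharpness. The next result shows that the factor $\min\{p^*,\log(nm)\}$ has the right order, simultaneously for all $p$, whenever $m$ is at most polynomial in $n$.

\begin{proposition}\label{prop:lower}
Let $n\ge5$ and $p\in[1,\infty]$, let $a,b$ be uniform, and fix $K_Y,\lambda_y,\lambda$. There is a graph $K_X$, partitioned into its connected components, such that for every sufficiently large $\lambda_x$ some cost $C\ne P_XC$ satisfies
\[
\|\pi^\star-P_X\pi^\star\|_p\ge\frac{\min\{p^*,\log n\}}{1000}\cdot\frac{\|C-P_XC\|_p}{\lambda_x\mu_X}.
\]
\end{proposition}
\begin{proof}
Let $h\ge1$ be the largest integer with $N\triangleq(4^{h+1}-1)/3\le n$, so that $\log n\le5h$. Take layers $V_0,\dots,V_h$ with $|V_k|=4^k$, and join each vertex of $V_k$ to each vertex of $V_{k+1}$ with weight $4^{-k}$. Let $L$ be the Laplacian of this connected graph, and leave the other $n-N$ vertices isolated.

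We first check that $\mu_X=1$. A zero-sum vector supported on one layer is an eigenvector of $L$, with eigenvalue $1$ on $V_h$ and $5$ on the interior layers. For a vector with value $u_k$ on $V_k$, put $y_k=u_k-u_{k+1}$ for $0\le k<h$ and $y_{-1}=y_h=0$. Then $Lu$ equals $4y_k-y_{k-1}$ on $V_k$. If $u$ is a non-constant eigenvector with eigenvalue $\nu$, then $x_k=2^ky_k$ satisfies $\nu x_k=5x_k-2x_{k-1}-2x_{k+1}$ for $0\le k<h$. Looking at the largest $|x_k|$ gives $\nu\ge1$.

Now take $u_k=h-k$, and let $q=p^*$ and $l=\lfloor\min\{q,h\}\rfloor$. The entries of $Lu$ lie in $\{4,3,-1\}$, so $\|Lu\|_q\le4N^{1/q}$. The mean $\bar u$ of $u$ is at most $\sum_{k\ge1}k4^{-k}=4/9$. On $V_{h-l}$, which has at least $\frac344^{-l}N$ vertices, we have $u-\bar u\ge5l/9$. Therefore
\[
\|u-\bar u1_N\|_q\ge\frac{5l}9\Big(\frac34\Big)^{1/q}4^{-l/q}N^{1/q}\ge\frac l{10}N^{1/q}.
\]
By symmetry, $\|L^+\|_{p\to p}=\|L^+\|_{q\to q}\ge l/40$. Choose $z$ attaining the $p\to p$ norm and let $v=L^+z$. Then $v$ has zero sum and $\|Lv\|_p\le2\|z\|_p$, so $\|v\|_p\ge l\|Lv\|_p/80$.

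Extend $v$ by zero, and choose $t>0$ so that $\pi=ab^\top+tv(e_1-e_2)^\top$ is positive. For the cost $C=C^\pi$ of \eqref{eq:inverse}, we have $\pi^\star=\pi$ and
\[
\lim_{\lambda_x\to\infty}\frac{\lambda_x\|\pi-P_X\pi\|_p}{\|C-P_XC\|_p}=\frac{\|v\|_p}{2\|Lv\|_p}\ge\frac l{160}\ge\frac{\min\{p^*,\log n\}}{800}.\qedhere
\]
\end{proof}

\begin{remark}
For $p=\infty$, the logarithm is also needed in front of $\rho_X$. Take two copies of the layered graph as clusters, and use the same $u$. For $0<t<1/(2h)$, join each vertex $i$ to its copy with weight $t(4-(Lu)_i)/(1+2tu_i)\in[0,5t]$, so that $\rho_X\le5t$. Let $x$ equal $\pm(\frac12+tu)$ on the two copies, so that $L_Xx$ equals $\pm4t$. For $\pi=(1_n1_m^\top+x(e_1-e_2)^\top)/(nm)$ and $C=C^\pi$, the marginals are uniform and $\|C-P_XC\|_\infty/\lambda_x\to0$ as $\lambda_x\to\infty$. Yet $\|\pi-P_X\pi\|_\infty\ge5ht/(9nm)\ge h\rho_X\|\pi\|_\infty/18$.
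\end{remark}

\begin{remark}\label{rem:rate}
The rate $\lambda_x^{-1}$ is exact for each fixed cost with $(I-P_X)CQ\ne0$. Assume (i) and (ii), with $a,b$ positive. As $\lambda_x\to\infty$, $\pi^\star$ tends to the solution with cost $P_XC$ and $\lambda_x=0$ \cite[Proposition 1]{shks}. This limit is positive and, by \eqref{eq:special}, row block-constant. Multiplying \eqref{eq:kkt} by $I-P_X$ on the left and $Q$ on the right shows that $2\lambda_xL_X\pi^\star\to-(I-P_X)CQ$. Hence $\lambda_x(\pi^\star-P_X\pi^\star)\to-\frac12L_X^+CQ$.
\end{remark}

For small $\lambda_x$, a bound of the form \eqref{eq:old} can be better than the Frobenius bound in \eqref{eq:special}. We next determine its best constant and extend both forms to all low-frequency projections. The result covers every graph with uniform $a$, whether or not it has clusters. The proof tests \eqref{eq:kkt} against the Laplacian of the solution, a device from the regularity theory of variational inequalities \cite{brezis}.

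\begin{proposition}\label{prop:spectral}
Let $P_X$ average over the $r$ connected components of $K_X$, and suppose that $a=P_Xa$. Let $\mu_1^X\le\dots\le\mu_n^X$ be the eigenvalues of $L_X$, and let $P_{X,\ell}$ project onto the first $\ell$ eigenvectors. For $r\le\ell<n$,
\[
\|\pi^\star-P_{X,\ell}\pi^\star\|_\F\le\frac{\|C-P_XC\|_\F}{2\lambda_x\mu^X_{\ell+1}}
\quad\text{and}\quad
\|\pi^\star-P_{X,\ell}\pi^\star\|_\F^2\le\frac{\|C-P_XC\|_\infty}{2\lambda_x\mu^X_{\ell+1}}.
\]
The constant $1/2$ is optimal in both inequalities.
\end{proposition}
\begin{proof}
As before, assume that $a,b$ are positive, and write $\pi=\pi^\star$. Let $L'$ be any graph Laplacian with $L'a=0$. Then $L'\pi$ has zero row and column sums. We have $\langle L'\pi,\pi L_Y\rangle\ge0$ because both Laplacians are positive semidefinite, and $\langle L'\pi,\log\pi\rangle\ge0$ because the logarithm is increasing. Pairing \eqref{eq:kkt} with $L'\pi$ therefore gives $2\lambda_x\langle L'\pi,L_X\pi\rangle\le-\langle L'\pi,C\rangle$. The choices $L'=L_X$ and $L'=I-P_X$ yield
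\[
2\lambda_x\|L_X\pi\|_\F\le\|C-P_XC\|_\F
\quad\text{and}\quad
2\lambda_x\langle\pi,L_X\pi\rangle\le\|C-P_XC\|_\infty.
\]
Expanding in the eigenbasis of $L_X$ proves the bounds.

For optimality, take $n=m=2$, a single edge, and $\ell=1$. Let $w=(1,-1)^\top$, $\pi=\frac141_21_2^\top+tww^\top$ with $0<t<1/4$, and $C=C^\pi$. The left-hand sides are $2t$ and $4t^2$, while the right-hand sides tend to $2t$ and $t$ as $\lambda_x\to\infty$. Now let $t\uparrow1/4$.
\end{proof}

So far, $\pi^\star$ has been compared with its own projections. Entrywise control also lets us compare it with a plan that can be computed from the clusters alone. Let $\pi^\circ$ solve $\mathsf{OT}_\lambda(P_Xa,P_Yb,P_XCP_Y)$. By uniqueness and symmetry, $\pi^\circ$ is constant on each block $A_\alpha\times B_\beta$. Put $\chi_X\triangleq\max_\alpha|A_\alpha|^{-1}\sum_{i\in A_\alpha,\,k\notin A_\alpha}(K_X)_{ik}$, and define $\chi_Y$ likewise.

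\begin{theorem}\label{thm:limit}
Let $a,b$ be positive, and let $\epsilon=\|\pi^\star-P_X\pi^\star\|_\infty+\|\pi^\star-\pi^\star P_Y\|_\infty$, which is bounded by Theorem \ref{thm:main}. Then
\begin{equation}\label{eq:limit}
\|\pi^\star-\pi^\circ\|_\infty\le\Big(1+\frac{nm}{n_0m_0}\Big)\epsilon+\frac{\lambda_x\chi_X+\lambda_y\chi_Y}{\lambda\,n_0m_0}\|\pi^\star\|_\infty.
\end{equation}
In particular, under (i) and (ii), uniformly in $\lambda>0$,
\[
\|\pi^\star-\pi^\circ\|_\infty\le\Big(1+\frac{nm}{n_0m_0}\Big)\log(nm)\left(\frac{\|C-P_XC\|_\infty}{\lambda_x\mu_X}+\frac{\|C-CP_Y\|_\infty}{\lambda_y\mu_Y}\right).
\]
\end{theorem}
\begin{proof}
Write $\pi=\pi^\star$ and $\bar\pi=P_X\pi P_Y$, so that $\|\pi-\bar\pi\|_\infty\le\epsilon$. Let $\Xi=P_X(2\lambda_xL_X\pi+2\lambda_y\pi L_Y)P_Y$. Edges inside a cluster cancel under averaging, so
\[
\|\Xi\|_\infty\le2(\lambda_x\chi_X+\lambda_y\chi_Y)\|\pi\|_\infty.
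\]
Let $\hat\pi$ solve $\mathsf{OT}_\lambda(P_Xa,P_Yb,P_XCP_Y+\Xi)$; it is also constant on blocks. Pinsker's inequality and the optimality conditions give
\[
\lambda\|\hat\pi-\pi^\circ\|_1^2\le\lambda\langle\hat\pi-\pi^\circ,\log\hat\pi-\log\pi^\circ\rangle=-\langle\hat\pi-\pi^\circ,\Xi\rangle.
\]
Hence $\|\hat\pi-\pi^\circ\|_1\le\|\Xi\|_\infty/\lambda$, as in \cite[Proposition 2]{altschuler}. Both plans have total mass one, so their masses on any block differ by at most $\|\Xi\|_\infty/(2\lambda)$. Every block has at least $n_0m_0$ entries. It thus suffices to show that $E=\bar\pi-\hat\pi$ has mass at most $nm\epsilon$, in absolute value, on each block.

Let $G$ be the matrix of blockwise geometric means, that is, $\log G=P_X(\log\pi)P_Y$. A geometric mean lies between the minimum and the arithmetic mean, so $U=\bar\pi-G$ has entries in $[0,\epsilon]$. Average \eqref{eq:kkt} over blocks and subtract the optimality condition of $\hat\pi$. This gives $\log G_{ij}-\log\hat\pi_{ij}=u_i-v_j$ for block-constant vectors $u,v$. Thus $E=J+U$, where $J_{ij}=G_{ij}-\hat\pi_{ij}$ has the sign of $u_i-v_j$.

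Fix a block. If $u_i=v_j$ on it, then $E=U$ there and we are done. Otherwise we cut along a level set, as for electrical flows. Choose $t$ strictly between the two values, and let $S=\{i:u_i>t\}$ and $T=\{j:v_j>t\}$. Then $J>0$ on $S\times T^c$, $J<0$ on $S^c\times T$, and the block lies in one of these two sets. Since $E$ has zero row and column sums, its sums over the two sets agree. Therefore
\[
\sum_{S\times T^c}(J_{ij}+U_{ij})+\sum_{S^c\times T}|J_{ij}|=\sum_{S^c\times T}U_{ij}\le nm\epsilon.
\]
If the block lies in $S\times T^c$, its $E$-mass belongs to $[0,nm\epsilon]$. If it lies in $S^c\times T$, its $E$-mass is the difference of its $U$-mass and its $|J|$-mass, both of which belong to $[0,nm\epsilon]$. This proves \eqref{eq:limit}. Under (i) and (ii), $\chi_X=\chi_Y=0$ and \eqref{eq:special} applies.
\end{proof}

Proposition 1(iii) of \cite{shks} proves that $\pi^\star\to\pi^\circ$ as $\lambda_x,\lambda_y\to\infty$, under (i) and (ii) and for fixed $\lambda$. Theorem \ref{thm:limit} adds an entrywise rate that does not deteriorate as $\lambda\downarrow0$.

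\section{Refined Simultaneous Clustering}\label{sec:rsc}
RSC \cite[Algorithm 1]{shks} applies k-means with $k'$ centers to the rows of $\pi^\star$, deletes the edges of $K_X$ between the resulting groups, and runs spectral clustering with $k$ clusters on what remains. The columns are treated in the same way. Combined with a standard k-means argument, Theorem \ref{thm:limit} gives a condition under which no point is misassigned.

\begin{corollary}\label{cor:rsc}
In Theorem \ref{thm:limit}, let $r\ge2$, let $\bar\epsilon$ be the right-hand side of \eqref{eq:limit}, and let $c_\alpha$ be the common row of $\pi^\circ$ on $A_\alpha$. Suppose that
\[
\delta\triangleq\min_{\alpha\ne\alpha'}\|c_\alpha-c_{\alpha'}\|_2>2\big(2+\sqrt{n/n_0}\big)\sqrt m\,\bar\epsilon.
\]
Then every global minimizer of k-means with $r$ centers on the rows of $\pi^\star$ gives the partition $\{A_\alpha\}$. Hence RSC with $k=k'=r$ and exact k-means returns this partition.
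\end{corollary}
\begin{proof}
Put $\xi=\sqrt m\,\bar\epsilon$ and $\kappa=(1+\sqrt{n/n_0})\xi$. Each row in $A_\alpha$ is within $\xi$ of $c_\alpha$, so the optimal k-means cost is at most $n\xi^2$. Each $A_\alpha$ therefore contains a row within $\xi\sqrt{n/n_0}$ of some center $z_\alpha$, and $\|z_\alpha-c_\alpha\|_2\le\kappa$. As $\delta>2\kappa$, the $z_\alpha$ are distinct, so they are all the centers. A row in $A_\alpha$ is within $\kappa+\xi$ of $z_\alpha$, and at distance at least $\delta-\kappa-\xi>\kappa+\xi$ from any other center. This proves the first assertion. The refined graph then has the sets $A_\alpha$ as its connected components, and spectral clustering returns them.
\end{proof}

\paragraph{Discussion.}
Consider (i) and (ii) with bounded costs, $n_0\asymp n$, $m_0\asymp m$, and $\delta\asymp1/(n\sqrt m)$, which is the norm of a row of the uniform coupling. The condition then holds once $\lambda_x\mu_X$ and $\lambda_y\mu_Y$ exceed a constant multiple of $nm\log(nm)$. On connected graphs, the last term of \eqref{eq:limit} also restricts $\lambda_x$ and $\lambda_y$ from above. The corollary does not cover local minima of k-means or the choice $k'<k$ made in the experiments of \cite{shks}.

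\section{Applications}\label{sec:app}
We return to connected graphs with the degree-based marginal $a\propto K_X1_n$. For $i\in A_\alpha$, let $k_{i\alpha'}=\sum_{i'\in A_{\alpha'}}(K_X)_{ii'}$, and let $\bar k_{\alpha\alpha'}$ be its average over $i\in A_\alpha$. A single regularity parameter controls both $\rho_X$ and $\eta_X$.

\begin{proposition}\label{prop:degree}
Let $a\propto K_X1_n$ and $0<\zeta\le1/2$. Suppose that $|k_{i\alpha'}-\bar k_{\alpha\alpha'}|\le\zeta\bar k_{\alpha\alpha'}$ for all $\alpha,\alpha'$ and all $i\in A_\alpha$. Then, for every $p\in[1,\infty]$,
\[
\|\pi^\star-P_X\pi^\star\|_p\le\frac{\tau_p\|C-P_XC\|_p}{\lambda_x}+\tau_p\zeta\Big(40d_X+\frac{8\lambda_yd_Y}{\lambda_x}\Big)\|\pi^\star\|_p,
\]
provided that all degrees are positive.
\end{proposition}
\begin{proof}
Each degree is within a factor $1\pm\zeta$ of its cluster average, so $\eta_X\le\zeta/(1-\zeta)\le2\zeta$. Consider two clusters joined by a total weight $c=|A_\alpha|\bar k_{\alpha\alpha'}>0$. The deficits $u_{i\alpha'}=(1+\zeta)\bar k_{\alpha\alpha'}-k_{i\alpha'}$ lie in $[0,2\zeta\bar k_{\alpha\alpha'}]$ and sum to $\zeta c$ over $i\in A_\alpha$. The same holds with the two clusters exchanged. Add the weight $u_{i\alpha'}u_{i'\alpha}/(\zeta c)$ between each $i\in A_\alpha$ and $i'\in A_{\alpha'}$. Doing so for all such pairs of clusters makes the partition externally equitable, and adds at most $2\zeta d_X$ at each vertex. Thus $\rho_X\le2\zeta d_X$, and \eqref{eq:main} gives the result.
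\end{proof}

\paragraph{RBF Graphs.}
If all weights are at most one and those inside clusters are at least $w>0$, then $\gamma_X\ge wn_0$ and $d_X\le n$. Hence $\tau_p\le2/(wn_0)$ and $\tau_pd_X\le2n/(wn_0)$. No logarithm appears, even for $p=\infty$.

\paragraph{Stochastic Block Models.}
Let $K_X$ be drawn from a stochastic block model with $r$ fixed, $n_0\asymp n$, and all edge probabilities of order $D/n$, where $D/\log n\to\infty$. With probability tending to one, Chernoff's inequality and a union bound give $d_X\asymp D$ and $\zeta=O(\sqrt{\log n/D})$. For the gap, we use the matrix Chernoff inequality \cite{tropp}: a sum of independent positive semidefinite $N\times N$ matrices of norm at most $2$, with total expectation $\nu I$, has smallest eigenvalue at least $\nu/2$ with probability at least $1-Ne^{-\nu/16}$. Applied to the edge Laplacians of each cluster, restricted to zero-sum vectors, it gives $\mu_X\asymp D$ with probability tending to one. If $m\le n^{O(1)}$ and $\lambda_yd_Y=O(\lambda_xD)$, Proposition \ref{prop:degree} then yields
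\[
\|\pi^\star-P_X\pi^\star\|_\infty=O\left(\frac{\log n}{\lambda_xD}\|C-P_XC\|_\infty+\sqrt{\frac{\log^3n}{D}}\,\|\pi^\star\|_\infty\right).
\]
For $D\gg\log^3n$, the graph and the marginal thus contribute a vanishing relative error, even though a constant fraction of the edges may run between clusters.

\paragraph{Discussion.}
Two questions about Theorem \ref{thm:main} remain open. We do not know whether $\log(nm)$ can be replaced by $O(\log n)$ when $m$ is superpolynomial in $n$. Also, the marginal term is necessary by Corollary \ref{cor:iff}, but we have not shown that its coefficient has the optimal order.

\end{document}
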